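\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rk}{rk}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Optimal Conditioning of the Bi-Lipschitz Ansatz for Antisymmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The bi-Lipschitz ansatz of Dym, Lu and Mizrachi represents antisymmetric functions of $n$ points in $\RR^d$ through $m$ one-dimensional projections. For fixed $d\ge2$, we determine how its stability depends on $m$. If $m<d(n-1)$, the embedding is never injective. If $m=d(n-1)+O(1)$, its distortion is at least exponential in $n$, for every choice of directions. If $m/n\to r>d$, the best possible condition number for representing Lipschitz antisymmetric functions is
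\[
n^{\left(2-\frac1d\right)\frac{r}{r-d}+o(1)},
\]
and random directions attain it. In particular, the embedding with $2nd+1$ features proposed by these authors has distortion at least $n^{4-2/d-o(1)}$, however its parameters are chosen or trained.
\end{abstract}

\maketitle

\section{Introduction}

A wave function of $n$ fermions changes sign when two particles are exchanged. Writing $x=(x_1,\ldots,x_n)\in\RR^{d\times n}$ and $\sigma x=(x_{\sigma(1)},\ldots,x_{\sigma(n)})$, this means that
\[
\Psi(\sigma x)=(-1)^\sigma\Psi(x),\qquad \sigma\in S_n .
\]
One way to build this property into a neural network is to project the particles onto $m$ lines and read the sign from their order on each line. This idea underlies the Vandermonde ansatzes of \cite{CL,YLG}, and the same projections define the weighted frames of \cite{DLS}.

To avoid the instability of Vandermonde products, Dym, Lu and Mizrachi \cite{DLM} replaced them by the signed minimal gap
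\[
Q(t)=\Big(\prod_{i<j}\sign(t_j-t_i)\Big)\min_{i<j}|t_i-t_j|,\qquad t\in\RR^n .
\]
For matrices $A\in\RR^{m\times d}$ and $B\in\RR^{m\times(n+1)}$ with rows $a_k$ and $b_k$, they consider
\begin{equation}\label{eq:maps}
\xi_k(x)=\big(\sort(x^Ta_k),\,Q(x^Ta_k)\big),\qquad
\xi_A=(\xi_k)_{k\in[m]},\qquad
\mu_{A,B}=(b_k\cdot\xi_k)_{k\in[m]} .
\end{equation}
Both maps are invariant under the alternating group $A_n$, and a network is applied to their output. It is shown in \cite{DLM} that $\mu_{A,B}$ is generically bi-Lipschitz on $\RR^{d\times n}/A_n$ for $m=2nd+1$, with no estimate of the constants. It is also shown there that about $n^2$ directions give $\xi_A$ distortion at most about $n^2$.

More is known about the symmetric part of $\xi_A$, which is the sorting embedding of \cite{BHS}. Its distortion is at least of order $\sqrt n$, and it can be made $O(n^2)$ \cite{DWT}. In the plane, a nearly logarithmic number of generic directions makes it injective \cite{MPS}; see \cite{LS} for higher dimensions. These results do not concern the sign features $Q(x^Ta_k)$. For those, $d(n-1)$ generic directions ensure that they do not all vanish at a configuration of distinct points \cite[Table~1]{DLS}. We know of no earlier lower bound on the distortion that the sign features cause, and of no upper bound with $O(n)$ directions.

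\subsection{Goals}
We ask how stable the maps \eqref{eq:maps} can be for a given number of directions. Since the directions can be trained, we want lower bounds that hold for \textbf{every} choice of parameters.

We use two measures of stability, both defined in Section~\ref{sec:cond}. The first is the bi-Lipschitz distortion $D$. The second is the condition number $\kappa\le D$, which is the Lipschitz constant that the outer function needs in order to represent all $1$-Lipschitz antisymmetric functions. We write $D^*$ and $\kappa^*$ for the infima of $D(\xi_A)$ and $\kappa(\xi_A)$ over $A\in\RR^{m\times d}$.

\subsection{Main Contributions}
Fix $d\ge2$, and put
\[
s=m-d(n-1)+1,\qquad
\gamma(r)=\Big(2-\frac1d\Big)\frac{r}{r-d},\qquad
\gamma(\infty)=2-\frac1d .
\]
Our main result (Theorems \ref{thm:lower} and \ref{thm:upper}) is that
\begin{equation}\label{eq:main}
\kappa^*=n^{\gamma(r)+o(1)}\qquad\text{as }n\to\infty\text{ and }m/n\to r\in(d,\infty].
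\end{equation}
For $r$ close enough to $d$, the same formula holds for $D^*$ (Theorem \ref{thm:dist}).

We also describe what happens at the pole $r=d$. For $s\le0$, no $\xi_A$ is injective on the quotient (Proposition \ref{prop:threshold}), which corrects the number of directions stated in \cite[Theorem~2]{DLM}. For all $s\ge1$ and large $n$,
\begin{equation}\label{eq:near}
c\,e^{cm/s}\le\kappa^*\le D^*\le n^{Cm/s}
\end{equation}
(Theorems \ref{thm:exp} and \ref{thm:dist}). Thus every embedding with the minimal number of directions is exponentially unstable. This is the behavior that Balan and Wang conjectured for real phase retrieval \cite{BW}. Together, these results show that polynomial distortion is attainable exactly when $m\ge(d+\Omega(1))n$.

All our lower bounds hold for $\mu_{A,B}$ as well. For particles in $\RR^3$ and $m=2nd+1$, they give distortion at least $n^{10/3-o(1)}$.

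\section{Conditioning of Antisymmetric Representations}\label{sec:cond}

Norms are Euclidean unless indicated, and $\BB$ is the closed unit ball of $\RR^d$. The positive constants $c,C$ may change from line to line. They depend only on $d$ and on parameters declared to be fixed. We put
\[
\mathrm d_+(x,y)=\min_{\sigma\in A_n}\|x-\sigma y\|,\qquad
\mathrm d_\pm(x,y)=\min_{\sigma\in S_n}\|x-\sigma y\|,\qquad
\eta(x)=\min_{i<j}\|x_i-x_j\|.
\]

\begin{defn}[Distortion and Condition Number]
For an $A_n$-invariant Lipschitz map $\phi$ on $\RR^{d\times n}$, let
\[
D(\phi)=\Lip(\phi)\sup_{x,y}\frac{\mathrm d_+(x,y)}{\|\phi(x)-\phi(y)\|},\qquad
\kappa(\phi)=\Lip(\phi)\sup_{\Psi,x,y}\frac{|\Psi(x)-\Psi(y)|}{\|\phi(x)-\phi(y)\|},
\]
where $\Psi$ ranges over the $1$-Lipschitz antisymmetric functions. Only nonzero numerators are considered, and the value is $\infty$ if a corresponding denominator vanishes.
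\end{defn}

Clearly $\kappa\le D$. By McShane's extension theorem, when $\Lip(\phi)=1$ the number $\kappa(\phi)$ is the least $L$ such that every such $\Psi$ equals $f\circ\phi$ for some $L$-Lipschitz $f$.

\subsection{Reduction to Ties}
A finite set $X\subset\RR^d$ is \emph{separated} if its points are at mutual distance at least $1$. We say that $X$ \emph{$\eps$-ties} a unit vector $a$ if $|a\cdot(u-v)|\le\eps$ for some distinct $u,v\in X$. Vectors in a list are counted with multiplicity.

Ties survive translating $X$ and adding points to it. We can therefore combine several separated sets into one by placing them far apart, and we can pad a set with distant points.

\begin{lemma}\label{lem:reduce}
Let $\phi$ be $\xi_A$ or $\mu_{A,B}$, and write $a_k=\|a_k\|\hat a_k$ with $\|\hat a_k\|=1$. There are weights $\omega_k\ge0$ summing to $1$ such that, whenever $\eta(x)\ge1$,
\[
\kappa(\phi)\ge\Big(d\sum_k\omega_kQ(x^T\hat a_k)^2\Big)^{-1/2}.
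\]
In particular, if a separated set of at most $n$ points $\eps$-ties every $\hat a_k$, then $\kappa(\phi)\ge1/(\sqrt d\,\eps)$.
\end{lemma}

\begin{proof}
Let $\tau=(1\,2)$. It fixes the sorted vectors and changes the sign of $Q$. Hence there are $W\ge0$ and weights $\omega_k$ with
\[
\|\phi(z)-\phi(\tau z)\|^2=W^2\sum_k\omega_kQ(z^T\hat a_k)^2\qquad\text{for all }z.
\]
Some coordinate vector $v$ satisfies $\sum_k\omega_k(\hat a_k\cdot v)^2\ge1/d$. Take $z_1,z_3,\ldots,z_n$ generic and $z_2=z_1+tv$ with $t>0$ small. Then $|Q(z^T\hat a_k)|=t|\hat a_k\cdot v|$ and $\|z-\tau z\|=\sqrt2\,t$, so $\Lip(\phi)\ge W/\sqrt{2d}$.

If $\eta(x)\ge1$, the points $\sigma x$ are at mutual distance at least $\sqrt2$. So
\begin{equation}\label{eq:bump}
\Psi(z)=\sum_{\sigma\in S_n}(-1)^\sigma\big(2^{-1/2}-\|z-\sigma x\|\big)_+
\end{equation}
is antisymmetric and $1$-Lipschitz, with $\Psi(x)-\Psi(\tau x)=\sqrt2$. The pair $x,\tau x$ gives the claim.
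\end{proof}

\begin{remark}
The proof only compares $x$ with $\tau x$. Our lower bounds therefore also apply to the outer function $f$ in the antisymmetrized form $\frac12\big(f(\phi(x))-f(\phi(\tau x))\big)$ used in \cite{DLM}. Taking $\eta(x)=\|x_1-x_2\|=1$ in \eqref{eq:bump} also shows that $\kappa\ge1$ always.
\end{remark}

\subsection{The Injectivity Threshold}

\begin{prop}\label{prop:threshold}
Let $n\ge2$. Any list of at most $d(n-1)-1$ unit vectors is $0$-tied by a separated set of $n$ points. Consequently, for $m<d(n-1)$ neither $\xi_A$ nor $\mu_{A,B}$ is injective on $\RR^{d\times n}/A_n$.
\end{prop}

\begin{proof}
By scaling, it is enough to find distinct points. For $n=2$, use a vector orthogonal to the whole list. For $n>2$, induction gives a set $X=\{x_1,\ldots,x_{n-1}\}$ that ties all the vectors except $a_1,\ldots,a_j$, where $j\le d$ and none of these is tied.

If they do not span $\RR^d$, add a new point $z$ with $z-x_1$ orthogonal to all of them. Otherwise $j=d$, and we add the solution $z$ of
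\[
a_1\cdot z=a_1\cdot x_1,\qquad a_k\cdot z=a_k\cdot x_2\quad(2\le k\le d).
\]
The point $z$ differs from $x_1$ or from $x_2$. If it belonged to $X$, then $X$ would already tie $a_1$ or $a_2$. So $z$ is new.
\end{proof}

\begin{remark}
The count $d(n-1)$ in \cite[Table~1]{DLS} is thus optimal for constructions based on sorting projections, although frames of other kinds can be smaller \cite[Appendix~A]{Genus}. In \cite{DLM} the count is quoted as $n(d-1)$. As a result, Theorem~2 there, which takes $m=n(d-1)+1$, fails for $n\ge d+2$. In that range it should read $m=d(n-1)$.
\end{remark}

\subsection{Exponential Instability near the Threshold}
In Proposition \ref{prop:threshold}, each new point gives $d$ ties. We now gain one more tie, at exponentially small accuracy, from polygons that nearly close up.

We use a theorem of Kane, Lovett and Rao \cite[Theorem~1.8]{KLR}: \emph{every subset of $S_h$ with more than $h!/2^{(h-4)/2}$ elements contains $\pi,\pi'$ such that $\pi'\pi^{-1}$ has exactly one nontrivial cycle.} The coloring below is an approximate version of their Claim~1.5.

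\begin{lemma}\label{lem:cycle}
For large $M$ and any $M$ unit vectors, some separated set $X$ $e^{-cM}$-ties at least $d|X|+1$ of them.
\end{lemma}

\begin{proof}
Let $h$ be the largest integer with $2d\big((d+2)h+1\big)+(d+2)(h+1)\le M$, and put $\eps=2^{-h/20}$. If a unit vector $v$ has $|a\cdot v|\le\eps$ for $2d+1$ of the vectors $a$, take $X=\{0,v\}$. Assume that there is no such $v$.

\textbf{Lines.} Choose unit vectors $w_0,\ldots,w_{(d+2)h}$ successively. Take $w_j$ orthogonal to $d-1$ vectors still on the list, and then remove the at most $2d$ vectors with $|a\cdot w_j|\le\eps$. The origin and any other point of $\RR w_j$ tie these $d-1$ vectors exactly.

For $i<j$, some unit vector $a$ has $a\cdot w_j=0$ and $|a\cdot w_i|>\eps$. Hence $\sin\angle(w_i,w_j)>\eps$. At least $(d+2)(h+1)$ vectors remain on the list, and they satisfy $|a\cdot w_j|>\eps$ for every $j$. Form $d+2$ disjoint groups, each consisting of $h+1$ remaining vectors and $h$ of the $w_j$ with $j\ne0$.

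\textbf{One polygon per group.} Rename the members of a group $a_0,\ldots,a_h$ and $w_1,\ldots,w_h$. For $\pi\in S_h$, let $\Pi(\pi)=\prod_{t=1}^ha_t\cdot w_{\pi(t)}$, so that $\eps^h\le|\Pi(\pi)|\le1$. Color $\pi$ by the sign of $\Pi(\pi)$ and by $\lfloor\eps^{-5}\log|\Pi(\pi)|\rfloor$.

There are $O(h^22^{h/4})$ colors, so two permutations of the same color differ by a single cycle, of some length $j\ge2$. After cancelling common factors and renaming again, we have
\[
\prod_{t=1}^j\frac{a_t\cdot w_t}{a_t\cdot w_{t+1}}=e^\vartheta,\qquad|\vartheta|\le\eps^5,
\]
where positive indices of $a$ and $w$ are now read cyclically in $\{1,\ldots,j\}$.

Define $z_t=\lambda_tw_t$ for $t\ge1$ by $\lambda_1\ne0$ and $a_t\cdot z_t=a_t\cdot z_{t+1}$. Then $z_{t+j}=e^\vartheta z_t$. Let $t_0$ minimize $|\lambda_t|$ over $1\le t\le j$. Choose $\lambda_1$ so that $a_0\cdot z_{t_0}=a_0\cdot w_0$, which forces $\eps\le|\lambda_{t_0}|\le1/\eps$.

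The $j$ points $z_{t_0},\ldots,z_{t_0+j-1}$ have norm at least $\eps/2$. Consecutive ones give $j-1$ exact ties. The last and the first tie the remaining vector of the cycle to accuracy $|e^\vartheta-1|/\eps\le2\eps^4$. Counting also the ties with $0$ and $w_0$, these $j$ points account for $dj+1$ vectors.

\textbf{Counting.} Let $X$ consist of $0$, $w_0$ and the $d+2$ polygons. It ties at least
\[
(d-1)+d(|X|-2)+(d+2)=d|X|+1
\]
vectors. Its nonzero points lie on different lines, so all its distances are at least $\eps^2/2$. After scaling by $2/\eps^2$, it is separated and the accuracy is $4\eps^2\le\eps$.
\end{proof}

\begin{theorem}\label{thm:exp}
If $s=m-d(n-1)+1\ge1$, then for all $A$ and $B$, both $\kappa(\xi_A)$ and $\kappa(\mu_{A,B})$ are at least $c\,e^{cm/s}$.
\end{theorem}

\begin{proof}
Since $\kappa\ge1$, we may assume that $m/s$ is large. Apply Lemma \ref{lem:cycle} to $s$ disjoint groups of $\lfloor m/s\rfloor$ directions. This uses $N$ points, say, and ties $dN+s$ directions. There remain $m-dN-s=d(n-N-1)-1$ directions. This number is nonnegative, so $n-N\ge2$, and Proposition \ref{prop:threshold} ties them with $n-N$ further points. Now apply Lemma \ref{lem:reduce}.
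\end{proof}

\section{The Sharp Lower Bound}\label{sec:lower}

To prove \eqref{eq:main} we need $r$ ties per point, at the best possible accuracy. We first construct them for directions that are not too concentrated. We then show that any list of directions contains a sublist to which the construction applies after a linear change of variables.

\subsection{Construction for Spread Directions}
We use many copies of a fixed tree. Each edge gives a tie, and the leaves are taken from a small common pool of random points. The proof is a second moment argument in the spirit of rooted subgraph counts in random graphs \cite{Spe}. Linear dependencies among the ties are controlled by a union of graphic matroids, as in rigidity theory \cite{Whi}.

\begin{prop}\label{prop:core}
Fix $r>r'>d$, constants $\beta,C_0>0$, and $g$ with
\begin{equation}\label{eq:g}
\frac{2r-d}{r-d}<g<\frac{2r-1}{r-d}.
\end{equation}
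Let $M$ be large, and let $a_1,\ldots,a_M$ be unit vectors such that
\begin{enumerate}
\item[(i)] $\#\{l:\sin\angle(a_k,a_l)\le\theta\}\le C_0(\theta M^g)^{1/(g-1)}$ for all $k$ and all $\theta\ge M^{-g}$;
\item[(ii)] $\#\{k:|a_k\cdot v|\le\theta\}\le C_0(1+\theta^\beta M)$ for all unit vectors $v$ and all $\theta>0$.
\end{enumerate}
Let $\Gamma$ be a symmetric convex neighborhood of $0$ with $\vol(\Gamma\cap\BB)\le C_0/M$. Then some nonempty finite set $X$ $M^{-g}$-ties at least $r'|X|$ of the vectors and has $u-v\notin\Gamma$ for all distinct $u,v\in X$.
\end{prop}

\begin{proof}
Put $\eps=M^{-g}$, and call two points \emph{close} if their difference lies in $\Gamma$. All $o(\cdot)$ terms refer to $M\to\infty$ and are uniform in the vectors and in $\Gamma$.

\textbf{The tree.} Fix an integer $h$ with $\lfloor hr\rfloor-1>r'h$. Take a path on the vertices $1,\ldots,h$, called the \emph{spine}, and attach $\lfloor tr\rfloor-\lfloor(t-1)r\rfloor-1$ new leaves to vertex $t$. Let $E$ be the set of edges. Let $L\subset E$ be the set of leaf edges, which we identify with the leaves. Then $|E|=\lfloor hr\rfloor-1$. Any $j$ consecutive spine vertices, together with their leaves, span fewer than $jr$ edges.

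Merge all the leaves into one root, and let $\rk_0$ be the graphic rank function of the resulting multigraph. Call a set of edges \emph{independent} if it is a union of $d$ forests of this multigraph. By the matroid union theorem \cite{Oxl}, these sets form a matroid, whose nullity $\nu(F)=|F|-\rk F$ is
\[
\nu(F)=\max_{F'\subseteq F}\big(|F'|-d\rk_0F'\big).
\]
We claim that
\begin{equation}\label{eq:null}
|F|\ge\frac r{r-d}\,\nu(F),\qquad\text{and}\qquad
|F\cap L|\ge1+\frac{r-1}{r-d}\,\nu(F)\quad\text{if }F\cap L\ne\emptyset .
\end{equation}
Assume that $\nu=\nu(F)>0$, and take a maximizer $F'$. Components of $F'$ that avoid the root are paths and can be dropped. So $F'$ connects the root to a set $U$ of spine vertices, and $\nu+d|U|=|F'|\le r|U|$. Thus $|U|\ge\nu/(r-d)$, which gives the first inequality. At most $|U|-1$ edges of $F'$ lie on the spine. Hence $|F'\cap L|\ge\nu+(d-1)|U|+1$, which gives the second.

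\textbf{Good labels.} For $u\in(\RR^d)^h$, put $\partial_eu=u_{t+1}-u_t$ if $e=\{t,t+1\}$, and $\partial_eu=u_t$ if $e$ is a leaf edge at $t$. Give the edges independent uniform labels $k_e\in[M]$.

Let $I$ be independent. The linear forms $u\mapsto v_e\cdot\partial_eu$, $e\in I$, are linearly independent for some vectors $v_e$: partition $I$ into $d$ forests, and use the $i$th coordinate vector on the $i$th forest. So some maximal minor of their matrix is a nonzero multilinear form in $(v_e)_{e\in I}$. Fix one such minor for each $I$.

A fixed nonzero $j$-linear form, evaluated at $j$ independently chosen $a_k$, has modulus at least $c\theta^j$ with probability at least $1-jC_0(M^{-1}+\theta^\beta)$. This follows from (ii) by induction, since the form is the inner product of its last argument with a vector that has a nonzero $(j-1)$-linear coordinate.

Call the labels \emph{good} if they are distinct and all the chosen minors have modulus at least $c_0$ at $v_e=a_{k_e}$. For a small constant $c_0$, this has probability at least $3/4$. Let $\BB'=(2h+1)\BB$. For good labels, independent $I$ and any $\theta_e>0$, a change of variables gives
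\begin{equation}\label{eq:vol}
\vol\big\{u\in(2\BB')^h:\ |a_{k_e}\cdot\partial_eu|\le3\theta_e\text{ for all }e\in I\big\}\le C\prod_{e\in I}\theta_e .
\end{equation}

\textbf{Random steps.} Let $p_k$ be the uniform probability density on
\[
Z_k=\{ta_k+v:\ |t|\le\eps,\ v\perp a_k,\ \|v\|\le1\},
\]
and let $p=\frac1M\sum_kp_k$. We need two estimates. The first is
\begin{equation}\label{eq:anti}
\sup_{w\in\RR^d}\int_{w+\Gamma}p=o(1).
\end{equation}
Differences of points of $(w+\Gamma)\cap2\BB$ lie in $4(\Gamma\cap\BB)$. This is a symmetric convex set of volume $O(1/M)$, so it has width $O(M^{-1/d})$ in some direction $v$. Under $p_k$, the projection onto $v$ has density at most $C/\sin\angle(a_k,v)$. By (ii), applied to a unit vector orthogonal to $v$, only $o(M)$ indices have $\sin\angle(a_k,v)\le M^{-1/(2d)}$. This proves \eqref{eq:anti}.

For the second estimate, let $t$ run over the $O(\log M)$ numbers in $[0,g]$ such that $M^{-t}=\min(1,2^i\eps)$ for an integer $i\ge0$. Then
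\begin{equation}\label{eq:conv}
(p_k*p)(u)\le C\sum_tM^{\,t-\frac{(t-1)_+}{g-1}}\;\mathbf 1\big[|a_k\cdot u|\le3M^{-t}\big].
\end{equation}
Indeed, given $l$, let $\theta=M^{-t}$ be the least of these scales with $\theta\ge\sin\angle(a_k,a_l)$. Any translate of $Z_l$ meets $Z_k$ in volume at most $C\eps^2/\theta$, so $p_k*p_l\le C/\theta$. Moreover, $p_k*p_l$ is supported where $|a_k\cdot u|\le2\eps+\theta\le 3\theta$. By (i), the proportion of indices $l$ with this value of $\theta$ is at most $CM^{-(t-1)_+/(g-1)}$.

\textbf{Anchored placements.} Place the tree at random as follows. Put vertex $1$ uniformly in $\BB$, choose the labels, and draw the displacement along each edge $e$ independently from $p_{k_e}$. All vertices then lie in $\BB'$. Let $f(k,z,y)$ be the joint density of the labels $k$, the spine positions $z$ and the leaf positions $y$.

By \eqref{eq:g}, we can define $\alpha\in(0,\frac12)$ and $N$ by
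\[
1-2\alpha=\frac{g(r-d)-r}{r-1},\qquad N=\lceil M^{1-\alpha}\rceil .
\]
Choose independent uniform \emph{anchors} $b_{\ell,i}\in\BB'$, for $\ell\in L$ and $i\in[N]$. An \emph{anchored placement} is a triple $(k,z,j)$ with $j\in[N]^L$. Its leaf $\ell$ is located at $b_{\ell,j_\ell}$. We weight these triples by the density
\[
\big(\vol(\BB')/N\big)^{|L|}\,f\big(k,z,(b_{\ell,j_\ell})_{\ell\in L}\big).
\]
Wherever this density is positive, the endpoints of each edge $e$ have projections onto $a_{k_e}$ that differ by at most $\eps$.

A placement is \emph{valid} if its labels are good and none of its vertices is close to another of its vertices or to an anchor that it does not use. Two placements \emph{conflict} if they share a label, or if a spine vertex of one is close to a spine vertex of the other. Let $W$ be the total weight of the valid placements. Let $Y$ be the total product weight of the conflicting pairs of valid placements.

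\textbf{First moment.} The expectation $\EE W$ is the probability of validity when the tree has law $f$ and the unused anchors are independent and uniform. By \eqref{eq:anti}, two given vertices are close with probability $o(1)$. A vertex is close to some unused anchor with probability $O(N/M)$. Hence $\EE W\ge1/2$.

\textbf{Second moment.} We show that $\EE Y=o(1/N)$. Classify pairs of placements by $S=\{\ell:j_\ell=j'_\ell\}$. The pairs with a given $S$ contribute at most $CN^{-|S|}J_S$, where $J_S$ is the integral of $f(k,z,y)f(k',z',y')$ over conflicting pairs with $k$ good, the variables $y_\ell$ and $y'_\ell$ being identified for $\ell\in S$.

If $S=\emptyset$, the two trees are independent. Each spine vertex has a bounded density, so $J_S=O(1/M)$.

If $|S|=1$, bound the densities of $z_1$ and $z_1'$ by a constant, and grow both trees from their common leaf, which lies in $\BB'$. The labels are independent and uniform, and the displacements are independent with density $p$. By \eqref{eq:anti}, $J_S=o(1)$.

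If $|S|\ge2$, we drop the conflict condition. Let $F$ consist of $S$ and the spine edges, and put $u=z-z'$. Fix a good $k$ and average over $k'$. The leaves outside $S$ integrate to $1$. Integrating over a common leaf $e\in S$ gives the factor $(p_{k_e}*p)(\partial_eu)$. Along the spine, $u_1$ has a bounded density, and the increments $\partial_eu$ are independent with densities $p_{k_e}*p$. Therefore
\[
J_S\le C\max_{k\text{ good}}\int_{(2\BB')^h}\prod_{e\in F}(p_{k_e}*p)(\partial_eu)\,du .
\]
Expand the product using \eqref{eq:conv}. This gives $O(\log^{|E|}M)$ terms, indexed by $(t_e)_{e\in F}$. For one such term, let $F_t=\{e\in F:t_e\ge t\}$. Choose an independent $I\subseteq F$ greedily, in decreasing order of $t_e$, so that $|F_t\setminus I|=\nu(F_t)$ for all $t$. By \eqref{eq:vol}, the term is at most $CM^\Theta$, where
\[
\Theta=\sum_{e\in F\setminus I}t_e-\sum_{e\in F}\frac{(t_e-1)_+}{g-1}
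=\int_0^1\nu(F_t)\,dt+\int_1^g\Big(\nu(F_t)-\frac{|F_t|}{g-1}\Big)dt .
\]
We have $\nu(F_t)\le\nu(F)$, and $g-1>r/(r-d)$ by \eqref{eq:g}. Applying the two inequalities of \eqref{eq:null} in turn, we obtain
\[
\Theta\le\Big(g-\frac r{r-d}\Big)\nu(F)\le(1-2\alpha)(|S|-1).
\]
Hence $N^{-|S|}J_S\le CN^{-1}M^{-\alpha}\log^{|E|}M$. In all three cases the contribution is $o(1/N)$.

\textbf{Extraction.} Since $\EE W^2\ge1/4$, we can fix anchors for which $W>0$ and $Y/W^2=o(1/N)$. Let $R$ be a large constant integer. Sample $RN$ valid placements independently, in proportion to their weight. The expected number of conflicting pairs is $o(N)$. So some outcome contains $G\ge RN/2$ placements with no conflicts among them.

Let $X$ be the set of all their vertices. By validity and the absence of conflicts, no two distinct points of $X$ are close, and the endpoints of each edge are distinct. The set $X$ $\eps$-ties $G|E|$ different vectors, while
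\[
|X|\le Gh+|L|N\le G\big(h+2|L|/R\big).
\]
As $|E|>r'h$, this proves the proposition when $R$ is large enough.
\end{proof}

\subsection{Arbitrary Directions}
Concentration of the directions should only make ties easier to find. We make this precise by passing to an extremal sublist.

\begin{prop}\label{prop:general}
Fix $r>r'>d$ and $0<\gamma<\gamma(r)$. For large $m$ and any unit vectors $a_1,\ldots,a_m$, some nonempty separated set $X$ $m^{-\gamma}$-ties at least $r'|X|$ of them.
\end{prop}

\begin{proof}
Since $\gamma(r)=\frac{2r-1}{r-d}-\frac1d$, we can fix $g$ satisfying \eqref{eq:g} and $\delta>0$ such that $\gamma':=g-\frac1d-dg\delta>\gamma$. Consider the sets $K\subseteq[m]$ with $|K|\ge2r'$, and put
\[
P_K=\{u\in\RR^d:\ |a_k\cdot u|\le1\text{ for all }k\in K\}\supseteq\BB .
\]
For nonzero $u\in P_K$, the pair $\{0,u/\|u\|\}$ ties all of $K$ to accuracy $1/\|u\|$. So we may assume that $P_K\subseteq m^g\BB$ for every such $K$.

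Let $\rho(K)$ be the largest $\rho$ such that $P_K$ contains $|K|$ points at mutual distance at least $\rho$. Choose $K$ to maximize
\begin{equation}\label{eq:potential}
|K|^g\,\rho(K)\,\vol(P_K)^\delta,
\end{equation}
and write $M=|K|$, $\rho=\rho(K)$ and $P=P_K$. Since $\rho([m])\ge cm^{-1/d}$, comparison with $[m]$ gives
\begin{equation}\label{eq:gain}
M^g\rho\ge c\,m^{\gamma'} .
\end{equation}
Let $u^*\in P$ have maximal norm $\Lambda$, so that $\Lambda\ge\rho/2$. If $M$ is below any given constant, then by \eqref{eq:gain} the pair $\{0,u^*/\Lambda\}$ suffices for large $m$. So assume that $M$ is large.

By John's theorem, there is a linear map $T$ with $T\BB\subseteq P\subseteq\sqrt d\,T\BB$. For $k\in K$, let $a_k'$ be the unit vector in the direction of $T^{\top}a_k$. Since $\|T^{\top}a_k\|\le1$, we have
\begin{equation}\label{eq:transfer}
|a_k\cdot Tu|\le|a_k'\cdot u|\qquad\text{for all }u .
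\end{equation}
We verify the hypotheses of Proposition \ref{prop:core} for the vectors $a_k'$ and $\Gamma=\{u:\|Tu\|<\rho\}$. In (i) and (ii), sets of fewer than $2r'$ indices are covered by taking $C_0\ge2r'$. We may therefore assume that the sets $K'$ below compete in \eqref{eq:potential}. Note that $K'\subseteq K$ implies $P_{K'}\supseteq P$ and $\rho(K')\ge\rho$.

\textbf{Volume of $\Gamma$.} The ball $\sqrt d\,\BB$ contains $M$ points whose differences lie outside $\Gamma$. The translates of $\frac12(\Gamma\cap\BB)$ by these points are disjoint, so $\vol(\Gamma\cap\BB)\le C/M$.

\textbf{Condition (i).} Fix $k\in K$, and let $K'=\{l\in K:\sin\angle(a_k',a_l')\le\theta\}$. The set $P\cap a_k^\perp$ contains a unit vector, and it contains $\frac12\big(u^*-(a_k\cdot u^*)a_k\big)$. So it contains a vector $w$ with
\[
\|w\|\ge\max\{1,(\Lambda-1)/2\}\ge\rho/6 .
\]
The vector $T^{-1}w$ is orthogonal to $a_k'$ and has norm at most $\sqrt d$. By \eqref{eq:transfer}, $w/(\sqrt d\,\theta)\in P_{K'}$. Spacing points along this vector gives $\rho(K')\ge c\rho/(\theta|K'|)$. Maximality of \eqref{eq:potential} now yields $|K'|^{g-1}\le C\theta M^g$.

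\textbf{Condition (ii).} Let $K'=\{k\in K:|a_k'\cdot v|\le\theta\}$. The convex set $T^{-1}P_{K'}$ contains $\BB$ and $v/\theta$, so $\vol(P_{K'})\ge c\vol(P)/\theta$. Maximality yields $|K'|\le C\theta^{\delta/g}M$.

Let $X'$ be given by Proposition \ref{prop:core}. Then $X=\rho^{-1}TX'$ is separated. By \eqref{eq:transfer} and \eqref{eq:gain}, it ties at least $r'|X|$ vectors to accuracy $M^{-g}/\rho\le m^{-\gamma}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\phi$ be $\xi_A$ or $\mu_{A,B}$. The following bounds hold uniformly in $A$ and $B$.
\begin{enumerate}
\item If $r\in(d,\infty)$ is fixed and $m\le(r+o(1))n$, then $D(\phi)\ge\kappa(\phi)\ge n^{\gamma(r)-o(1)}$.
\item For every $m$, we have $D(\phi)\ge\kappa(\phi)\ge c\,n^{2-1/d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $0<\gamma<\gamma(r)$. Choose $r''>r'>r$ with $\gamma<\gamma(r'')$, and $\lambda>0$ with $r/r'+2\lambda<1$. As long as more than $\lambda n$ directions remain, apply Proposition \ref{prop:general} to them with parameters $r'',r',\gamma$, and remove the directions that get tied. Then tie each remaining direction exactly, using two points for each.

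In total we use at most $m/r'+2\lambda n\le n$ points, and every direction is $(\lambda n)^{-\gamma}$-tied. Lemma \ref{lem:reduce} gives $\kappa(\phi)\ge cn^\gamma$.

(2) We may assume that $n$ is large. Take $n$ centers in $3\mathbb Z^d\cap Cn^{1/d}\BB$, and choose the $x_i$ independently and uniformly in the unit balls around them. Then $\eta(x)\ge1$.

Fix a unit vector $a$, and partition $\RR$ into intervals of length $1/2$. The density of $a\cdot x_i$ is at least $c$ on the interval containing the projection of the $i$th center. So we can generate $a\cdot x_i$ by declaring $i$ \emph{active} with a constant probability, in which case $a\cdot x_i$ is uniform on that interval.

Except with probability $e^{-cn}$, at least $cn$ indices are active. They occupy $O(n^{1/d})$ intervals, so the occupation numbers $j$ satisfy $\sum j(j-1)\ge cn^{2-1/d}$. For $j$ uniform points in one interval, all gaps exceed $t$ with probability $(1-2(j-1)t)_+^j\le e^{-2tj(j-1)}$. Hence
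\[
\Pr\big(|Q(x^Ta)|>t\big)\le e^{-cn}+e^{-ctn^{2-1/d}} .
\]
Since always $|Q(x^Ta)|\le Cn^{1/d}$, we get $\EE\,Q(x^Ta)^2\le Cn^{-2(2-1/d)}$. Average this over the directions with the weights of Lemma \ref{lem:reduce}.
\end{proof}

\section{Optimality of Random Directions}\label{sec:upper}

From now on, the rows of $A$ are independent and uniform on the unit sphere. Put $q=d(n-1)-1$. To handle all configurations at once, we replace each of them by one that depends on at most $q$ directions. This is an instance of sample compression \cite{LW}.

\begin{lemma}\label{lem:random}
Let $b$ be an integer with $q<b\le m$. With probability at least $1-2^{-m}$, no separated set of $n$ points $\eps$-ties $b$ rows of $A$, where
\[
\eps=C^{-\frac m{b-q}}\;n^{-\left(2-\frac1d\right)\frac b{b-q}}
\]
and $C$ is a sufficiently large constant.
\end{lemma}

\begin{proof}
Suppose that $x$ is separated and $\eps$-ties the rows indexed by $J$, where $|J|=b$. Scale $x$ by $\sqrt d$ and center it. In the space $\{\sum_ix_i=0\}$, of dimension $q+1$, impose the following linear inequalities, chosen so that $x$ satisfies them:
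\begin{itemize}
\item for each pair of points and each coordinate $l$, one inequality $\pm(x_i-x_j)_l\ge0$;
\item for each pair of points, one inequality $\pm(x_i-x_j)_l\ge1$;
\item for each $k\in J$, one condition $|a_k\cdot(x_i-x_j)|\le\sqrt d\,\eps$ with $i\ne j$.
\end{itemize}
The resulting polyhedron contains no line. By shrinking $x$, we see that some inequality of the second kind defines a nonempty face. A vertex of this face is separated and $\sqrt d\,\eps$-ties the rows in $J$. It is the unique solution of $q+1$ tight constraints, and we can include the one defining the face among them. So these constraints involve only a set $J_0\subset J$ of at most $q$ rows, each of them once.

Fix $J_0$ and condition on its rows. There are at most $(2dn^2)^{q+1}$ systems of this form. The family of their separated unique solutions is closed under relabeling the points. So it contains at most
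\[
(2dn^2)^{q+1}/n!\le C^nn^{(2-1/d)q}
\]
unlabeled sets. For a separated set, packing gives $\sum_{i<j}\|x_i-x_j\|^{-1}\le Cn^{2-1/d}$. Thus each of these sets ties each row outside $J_0$ independently, with probability at most $C\eps n^{2-1/d}\le1$.

Summing over $J$ and $J_0$, the probability of failure is at most
\[
4^mC^nn^{(2-1/d)q}\big(C\eps n^{2-1/d}\big)^{b-q}.
\]
As $n\le m$, this is at most $2^{-m}$ when the constant in $\eps$ is large enough.
\end{proof}

\begin{theorem}\label{thm:upper}
If $n\to\infty$ and $m/n\to r\in(d,\infty]$, then $\kappa(\xi_A)\le n^{\gamma(r)+o(1)}$ with probability tending to $1$.
\end{theorem}

\begin{proof}
Fix a small $\lambda>0$ with $(1-2\lambda)r>d$. Apply Lemma \ref{lem:random} with $b=\lfloor(1-2\lambda)m\rfloor$, so that $1/\eps=n^{\gamma((1-2\lambda)r)+o(1)}$. By the uniform law of large numbers for slabs, with probability tending to $1$ every unit vector $v$ has at most $\lambda m/2$ rows with $|a_k\cdot v|\le c\lambda$. In that event,
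\begin{equation}\label{eq:frame}
\sum_{k\in J}(a_k\cdot v)^2\ge cm\|v\|^2\qquad\text{for all }v\text{ and all }J\subseteq[m]\text{ with }|J|\ge\lambda m .
\end{equation}

Put $\Delta=m^{-1/2}\|\xi_A(x)-\xi_A(y)\|$. We show that $|\Psi(x)-\Psi(y)|\le C\Delta/\eps$ for every $1$-Lipschitz antisymmetric $\Psi$. Sorting is $1$-Lipschitz and $Q$ is $\sqrt2$-Lipschitz, so $\Lip(\xi_A)\le\sqrt{3m}$. We will thus have $\kappa(\xi_A)\le C/\eps$, and the theorem follows by letting $\lambda\to0$.

Exchanging the closest pair of points shows that $|\Psi(x)|\le\eta(x)/\sqrt2$. By symmetry and homogeneity, we may assume that $\eta(y)\le\eta(x)=1$. The claim is then immediate unless $\Delta\le c_1\eps$, where $c_1$ is a small constant. In that case we prove that $\mathrm d_+(x,y)\le C\Delta$.

Call $k$ \emph{accurate} if $\|\xi_k(x)-\xi_k(y)\|\le\Delta/\sqrt\lambda$. All but at most $\lambda m$ indices are accurate. Let $\pi_k\in S_n$ match the projections of $y$ and $x$ onto $a_k$ in increasing order. For accurate $k$,
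\begin{equation}\label{eq:match}
\sum_j\big(a_k\cdot(y_j-x_{\pi_k(j)})\big)^2\le\Delta^2/\lambda\le(\eps/4)^2 .
\end{equation}

\textbf{Locating each point.} Let $x_{\pi(j)}$ be a point of $x$ nearest to $y_j$. Replacing it by $y_j$ gives $n$ points at mutual distance at least $1/2$. This set $\frac\eps2$-ties fewer than $b$ rows. By \eqref{eq:match}, it does tie every accurate row with $\pi_k(j)\ne\pi(j)$. So $\pi_k(j)=\pi(j)$ for at least $\lambda m$ accurate $k$. Now \eqref{eq:frame} and \eqref{eq:match} give $\|y_j-x_{\pi(j)}\|\le C\Delta\le\eps/4$.

\textbf{Determining the sign.} At least $\lambda m$ accurate $k$ have $|Q(x^Ta_k)|>\eps$. For these $k$ we have $|a_k\cdot(x_{\pi_k(j)}-x_{\pi(j)})|\le\eps/2$ for all $j$, which forces $\pi_k=\pi$. In particular, $\pi$ is a permutation. It is even, because $Q(y^Ta_k)$ is within $\eps/4$ of $Q(x^Ta_k)$ and so has the same sign. Summing \eqref{eq:match} over these $k$ and using \eqref{eq:frame}, we obtain $\|y-\pi x\|\le C\Delta$.
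\end{proof}

\section{Conclusions}
For fixed $d$ and $m/n\to r>d$, we determined the optimal exponent of the condition number of $\xi_A$. Training the directions cannot improve on the exponent attained by random ones. Adding directions lowers the exponent toward $2-1/d$, and removing them leads to exponential instability before injectivity is lost.

Three questions remain open. The logarithms of the two bounds in \eqref{eq:near} differ by a factor of order $\log n$. For the distortion, we proved that $\gamma(r)$ is a lower bound on the exponent for all $r>d$, but that it is attained only for $r$ near $d$; extending this is a question about the sorting part alone. Finally, for $\mu_{A,B}$ we proved only lower bounds, and its true conditioning may be worse.

\section{Appendix A: Upper Bounds for the Distortion}

The distortion also involves configurations whose points nearly collide, where Lipschitz antisymmetric functions are small. For these we need a rough estimate on the sorting part of $\xi_A$. Its proof makes the counting argument for injectivity in \cite{MPS,DWT} quantitative.

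\begin{lemma}\label{lem:sym}
Let $d(n-1)\le m\le2dn$. With probability tending to $1$ as $n\to\infty$,
\[
\mathrm d_\pm(x,y)\le n^C\|\xi_A(x)-\xi_A(y)\|\qquad\text{for all }x,y.
\]
\end{lemma}

\begin{proof}
We use two properties of $A$:
\begin{enumerate}
\item[(a)] any $d$ rows form a matrix with least singular value at least $n^{-d-1}$;
\item[(b)] for every set $X$ of at most $n/2$ points, some row satisfies $|a_k\cdot(u-v)|\ge n^{-6}\|u-v\|_\infty$ for all $u,v\in X$.
\end{enumerate}
Property (a) fails with probability $O(m^dn^{-d-1})$.

For (b), scale a counterexample so that its $\ell_\infty$ distances are at least $1$, and repeat the proof of Lemma \ref{lem:random}. The condition for row $k$ is now $|a_k\cdot(x_i-x_j)|\le n^{-6}(x_i-x_j)_l$, for suitable $i,j,l$. A vertex is determined by at most $dn/2$ equations. Given the rows that they involve, there are at most $(Cn^2)^{dn/2}$ systems. Each of the at least $dn/3$ other rows satisfies a condition of this form at the vertex with probability at most $Cn^{-4}$. So (b) fails with probability at most $n2^m(Cn^2)^{dn/2}(Cn^{-4})^{dn/3}=o(1)$.

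For a signed measure $\chi$ of total mass zero, let $\|\chi\|_*$ be the least cost of transporting $\chi^+$ to $\chi^-$, with cost equal to distance. This is a norm. Let $t(\chi)$ be the largest of the norms of the $m$ projections of $\chi$. For $\chi_0=\sum_i(\delta_{x_i}-\delta_{y_i})$, we have
\[
\mathrm d_\pm(x,y)\le\|\chi_0\|_*,\qquad t(\chi_0)\le\sqrt n\,\|\xi_A(x)-\xi_A(y)\| .
\]

Suppose that $\chi$ is integer valued and that $\chi^+$ has mass at most $n$. In each direction, every atom projects to within $t(\chi)$ of an atom of the opposite sign. Since $m>(d-1)n$, the same partner occurs in $d$ directions. By (a), every atom is within $R=\sqrt d\,n^{d+1}t(\chi)$ of another atom.

Join atoms at distance at most $R$, and collapse each connected component to one of its points. The resulting measure $\chi'$ has at most half as many atoms. It satisfies
\[
\|\chi-\chi'\|_*\le4n^2R,\qquad t(\chi')\le t(\chi)+4n^2R .
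\]
Applying this twice to $\chi_0$ gives a measure $\chi_2$ with at most $n/2$ atoms. By (b), $\|\chi_2\|_*\le\sqrt d\,n^6\,t(\chi_2)$. Altogether, $\|\chi_0\|_*\le n^Ct(\chi_0)$.
\end{proof}

\begin{theorem}\label{thm:dist}
For large $n$ and all $s\ge1$, we have $D^*\le n^{Cm/s}$. Moreover, there is $r_0=r_0(d)>d$ such that $D^*=n^{\gamma(r)+o(1)}$ whenever $m/n\to r\in(d,r_0)$.
\end{theorem}

\begin{proof}
By adding zero rows, we may assume that $m\le2dn$. Take a random $A$, which with high probability satisfies Lemma \ref{lem:sym}, and Lemma \ref{lem:random} with $b=m$. The latter has $\eps\ge n^{-Cm/s}$.

We always have $\mathrm d_+(x,y)\le\mathrm d_\pm(x,y)+\sqrt2\,\eta(x)$. So Lemma \ref{lem:sym} handles the pairs with $\mathrm d_+=\mathrm d_\pm$ or with $\mathrm d_\pm\ge\eta(x)/4$.

For any other pair, scale so that $\eta(x)=1$. Then $\|y-\sigma x\|=\mathrm d_\pm(x,y)<1/4$ for some odd $\sigma$, and $\mathrm d_+(x,y)\le2$. Some row has $|Q(x^Ta_k)|>\eps$, so
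\[
2\eps\le\|\xi_A(x)-\xi_A(\sigma x)\|\le\|\xi_A(x)-\xi_A(y)\|+\sqrt{3m}\,\mathrm d_\pm(x,y)\le n^C\|\xi_A(x)-\xi_A(y)\| .
\]
This proves the first claim.

For the same pairs, the function \eqref{eq:bump} satisfies $\Psi(x)-\Psi(y)\ge2^{-1/2}\ge\mathrm d_+(x,y)/3$. Therefore $D(\xi_A)\le\max\{n^C,3\kappa(\xi_A)\}$, with $C$ depending only on $d$. Choose $r_0\in(d,2d)$ with $\gamma(r_0)\ge C$, and apply Theorems \ref{thm:lower} and \ref{thm:upper}.
\end{proof}

\end{document}
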